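\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dv}{\operatorname{div}}

\title[Granular media without growth conditions]{Sharp particle rates of the proximal splitting algorithm\\ for granular medium equations\\ without growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the proximal splitting particle algorithm for the granular medium equation. It is well defined for every strongly convex confinement and every convex radial interaction, however fast they grow. We determine the rate in the number $N$ of particles that convexity alone guarantees. For a fixed time step and up to logarithms, the worst mean square particle error is $N^{-4/(d+3)}$ if $d\le5$ and $N^{-2/(d-1)}$ if $d\ge5$. The upper bound is uniform in time and in the potentials. The lower bound is attained within the family $W(x)=|x|^q/q$.
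\end{abstract}

\maketitle

\section{Introduction}

We find the worst-case rate of propagation of chaos for a particle algorithm for the granular medium equation
\begin{equation}\label{eq:model}
\partial_t\mu=\dv(\mu\nabla V)+\dv(\mu(\nabla W*\mu))+\Delta\mu\quad\text{in }\R^d\times(0,\infty),\qquad \mu(\cdot,0)=\mu_0 .
\end{equation}
The algorithm is due to Benko, Chlebicka, Endal and Miasojedow \cite[Algorithm~2]{BCEM}. It alternates a proximal step for the energy of $N$ particles with a Gaussian step. Its analysis in \cite{BCEM} assumes that the potentials are convex and that their gradients grow polynomially. The particles then contribute the Monte Carlo term $C/N$ to the squared error, with a constant that grows at least exponentially in the degree of $W$.

The algorithm itself makes no use of the growth condition. The proximal step is a contraction for all convex potentials, including hard constraints. It is therefore natural to ask \emph{which rate in $N$ follows from convexity alone}. We show that there is such a rate, that it is slower than $1/N$ whenever $d\ge2$, and that its form changes at $d=5$.

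The rate $1/N$ comes from Sznitman's synchronous coupling \cite{Szn}. For convex potentials of polynomial growth it holds uniformly in time \cite{Mal,CGM,BCEM}; see \cite{Mia} for a recent extension. Implicit and split-step schemes under polynomial growth are treated in \cite{Mal2,CdR,LHG}. The coupling argument bounds the error by the variance of the pair force, and convexity gives no control of this variance.

Less is known without growth conditions. Carrillo, Delgadino and Pavliotis \cite{CDP} prove propagation of chaos from semiconvexity and a doubling condition. Deng, Gangbo and Wang \cite{DGW} prove that implicit particle schemes with a fixed time step converge for potentials with general continuous convex parts. Both results are qualitative. The closest quantitative statement known to us follows from the work of Cavagnari, Savar\'e and Sodini \cite{CSS}, in which the particle step and the mean-field step are one and the same Wasserstein contraction. It reduces the error to the squared Wasserstein distance between a measure and its empirical measure. For bounded data this is of order $N^{-\min\{1/2,\,2/d\}}$, up to a logarithm if $d=4$ \cite{FG}. Our exponent is strictly larger in every dimension.

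Our assumptions are the following.
\begin{description}
\item[(V)] $V:\R^d\to[0,\infty]$ is lower semicontinuous and $\lambda$-convex with $\lambda>0$, and $V(0)=0$.
\item[(W)] $W(x)=w(|x|)$, where $w:[0,\infty)\to[0,\infty]$ is lower semicontinuous and convex, and $w(0)=0$.
\item[($\boldsymbol{\mu_0}$)] $\int\exp(|x|^2/\sigma^2)\dd\mu_0(x)\le2$ for some $\sigma>0$.
\end{description}
Throughout, $N\ge2$ and the time step satisfies $0<\tau\le1/\lambda$. The main examples are
\[
W^{(q)}(x)=\frac{|x|^q}{q}\quad(2\le q<\infty),\qquad
W^{(\infty)}(x)=\begin{cases}0,&|x|\le1,\\ \infty,&|x|>1.\end{cases}
\]

\medskip
\noindent{\bf Algorithm.} Let $X_0^i\sim\mu_0$ and $Z_k^i\sim\mathcal N(0,2\tau\,\mathrm{Id})$ be independent. The algorithm of \cite{BCEM} reads
\begin{equation}\label{eq:alg}
\boldsymbol X_{k+1}=\prox^\tau_\Psi(\boldsymbol X_k)+\boldsymbol Z_{k+1},\qquad
\Psi(\boldsymbol x)=\sum_{i=1}^NV(x^i)+\frac1{2N}\sum_{i,j=1}^NW(x^i-x^j),
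\end{equation}
where $\prox_\Psi^\tau(\boldsymbol x)$ minimizes $\Psi+\frac1{2\tau}|\cdot-\boldsymbol x|^2$. To describe its mean-field limit, for $\varrho\in\mathscr P_2(\R^d)$ let $T_\varrho\in L^2(\varrho;\R^d)$ minimize
\[
T\mapsto\int\Big(V(T(x))+\frac{|T(x)-x|^2}{2\tau}\Big)\dd\varrho(x)+\frac12\iint W(T(x)-T(x'))\dd\varrho(x)\dd\varrho(x').
\]
The limit consists of the independent chains
\begin{equation}\label{eq:mf}
Y^i_{k+1}=T_{\varrho_k}(Y_k^i)+Z^i_{k+1},\qquad\varrho_k=\Law(Y_k^i),\qquad Y_0^i=X_0^i .
\end{equation}
We define the \emph{particle error} and the exponent
\[
\cE_N(k):=\Ex|X_k^1-Y_k^1|^2,\qquad \gamma_d:=\min\Big\{\frac4{d+3},\frac2{d-1}\Big\}.
\]
Thus $\gamma_d=1,\frac45,\frac23,\frac47,\frac12,\frac25$ for $d=1,\dots,6$.

\medskip
\noindent{\bf Main results on the particle error.} Set $\Lambda:=(\lambda\tau)^{-2}\big(\sigma^2+(\lambda^2\tau)^{-1}\big)$.

\begin{theo}\label{th:upper}
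There is $C=C(d)$ such that, under {\rm(V)}, {\rm(W)} and $(\mu_0)$,
\[
\sup_{k\ge0}\cE_N(k)\le C\Lambda\,N^{-\gamma_d}\log^6N .
\]
\end{theo}

For potentials of a given degree we recover the Monte Carlo rate up to a logarithm, with a constant polynomial in the degree.

\begin{theo}\label{th:power}
Assume in addition that $W\in C^1(\R^d)$ and that $w'(r)/r^{q-1}$ is nonincreasing for some $q\ge2$. Then, with $C=C(d)$,
\[
\sup_{k\ge0}\cE_N(k)\le C\Lambda\,q^{\frac{d-1}2}N^{-1}\log N .
\]
\end{theo}

The exponents $\gamma_d$ and $\frac{d-1}2$ are both sharp.

\begin{theo}\label{th:lower}
Let $V(x)=\frac\lambda2|x|^2$. There are $c,N_0>0$, depending only on $d,\lambda,\tau$, such that the following holds for $N\ge N_0$.
\begin{enumerate}[(i)]
\item Let $W=W^{(q)}$ with $160\log N\le q<\infty$. For some $\mu_0$ supported in $\{|x|\le2+2\tau\}$,
\[
\cE_N(1)\ge c\min\Big\{\Big(\frac q{\log N}\Big)^{\frac{d-1}2}N^{-1},\ N^{-\frac4{d+3}}\Big\}.
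\]
\item Let $d\ge2$ and $W=W^{(\infty)}$. For every rotation invariant $\mu_0\in\mathscr P_2(\R^d)$ and every $k\ge1$,
\[
\cE_N(k)+\cE_N(k+1)\ge cN^{-\frac2{d-1}} .
\]
The same holds for $W=W^{(q)}$ if $q$ is large enough, depending on $N$, $k$ and the data.
\end{enumerate}
\end{theo}

Some comments follow.
\begin{enumerate}[{\it (i)}]
\item Fix $d,\lambda,\tau$ and $\sigma\ge4+4\tau$. By Theorems~\ref{th:upper} and~\ref{th:lower}, the supremum of $\cE_N(k)$ over $k$ and all admissible $V,W,\mu_0$ lies between $cN^{-\gamma_d}$ and $CN^{-\gamma_d}\log^6N$ for large $N$.
\item For $d\le5$ and $q\ge160\log N$, the worst error for $W^{(q)}$ is $\min\{q^{(d-1)/2}N^{-1},N^{-4/(d+3)}\}$ up to powers of $\log N$.
\item For $d\ge4$, Theorem~\ref{th:lower}{\it(ii)} shows that the Monte Carlo rate fails for one fixed pair of potentials, even when $\mu_0=\delta_0$. The failure persists for all times.
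\item The same two exponents occur in the estimation of a convex body from noisy values of its support function. There $4/(d+3)$ is the minimax exponent \cite{Gun}, while $2/(d-1)$ is the exponent of least squares for $d\ge6$ \cite{KRG}. We do not use these results. The reason for the analogy is that large forces act between nearly antipodal points of the cloud, and such pairs are indexed by a direction in $S^{d-1}$.
\end{enumerate}

\medskip
\noindent{\bf Consequence for the equation.} Combining Theorem~\ref{th:upper} with a time discretization estimate gives a counterpart of \cite[Theorem~2]{BCEM} from which the degrees and the growth constants are absent.

\begin{theo}\label{th:pde}
Assume {\rm(V)}, {\rm(W)}, $(\mu_0)$, and let $V,W\in C^1$ have locally Lipschitz gradients of polynomial growth in the sense of \cite{BCEM}. Let $\mu_t$ be the law of the associated McKean--Vlasov process, which solves \eqref{eq:model}. Suppose that $V+W\le E_0$ on $\{|x|\le2\}$ and $\int(V+\frac12W*\mu_0)\dd\mu_0\le E_0$. Then for $\tau\le1/2$,
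\[
\sup_{k\ge0}W_2^2\big(\Law(X_k^1),\mu_{k\tau}\big)\le C\Big(\sqrt{\tau\log(1/\tau)}+\tau^{-3}N^{-\gamma_d}\log^6N\Big),\qquad C=C(d,\lambda,\sigma,E_0).
\]
\end{theo}

Here polynomial growth serves only to provide a strong solution with finite moments \cite{CGM,BCEM}. We do not claim that the powers of $\tau$ are sharp.

\medskip
\noindent{\bf Organization.} Section~\ref{sec:prelim} collects properties of the proximal step. Section~\ref{sec:key} contains the main estimate, which concerns the potentials $(|x|-s)_+$. Theorems~\ref{th:upper} and~\ref{th:power} are proved in Section~\ref{sec:upper}, Theorem~\ref{th:lower} in Section~\ref{sec:lower}, and Theorem~\ref{th:pde} in Section~\ref{sec:pde}. Section~\ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the proximal step}
We write $\B$ for the closed unit ball of $\R^d$. We use the Lagrangian viewpoint of \cite{CSS}. On the space $L^2$ of $\R^d$-valued random variables over any probability space, with norm $\|\cdot\|$, set
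\[
\Phi_W(U)=\tfrac12\Ex W(U-\widetilde U),\qquad \Phi(U)=\Ex V(U)+\Phi_W(U),
\]
where $\widetilde U$ is an independent copy of $U$. The functional $\Phi$ is $\lambda$-convex and lower semicontinuous, and $\Phi\ge0=\Phi(0)$. Let $JX$ be the minimizer of $\Phi+\frac1{2\tau}\|\cdot-X\|^2$. By strong convexity,
\begin{equation}\label{eq:evi}
(1+\lambda\tau)\|JX-U\|^2+\|JX-X\|^2\le\|X-U\|^2+2\tau\big(\Phi(U)-\Phi(JX)\big)\qquad\text{for all }U\in L^2 .
\end{equation}
If the probability space is $\{1,\dots,N\}$ with the uniform measure, then $\Phi=\Psi/N$ and $J=\prox_\Psi^\tau$. In this case we write $\langle\xi,\zeta\rangle_N=\frac1N\sum_i\xi^i\cdot\zeta^i$ and $\|\xi\|_N$.

\begin{lem}\label{lem:basic}
\begin{enumerate}[(i)]
\item $J$ is $(1+\lambda\tau)^{-1}$-Lipschitz, and $JX=T_{\Law(X)}(X)$.
\item If $V_j\uparrow V$ and $W_j\uparrow W$ satisfy {\rm(V)} and {\rm(W)}, then $J_jX\to JX$ in $L^2$. Such sequences exist in the class $C^1$.
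\item Let $V,W\in C^1$ and let $X,Y$ take finitely many values. Then $Y=JX$ if and only if $X=Y+\tau\nabla V(Y)+\tau(\nabla W*\nu)(Y)$, where $\nu=\Law(Y)$.
\item If $|X|\le R$, then $|JX|\le R/(1+\lambda\tau)$.
\end{enumerate}
\end{lem}

\begin{proof}
The Lipschitz bound holds for the proximal map of any $\lambda$-convex functional on a Hilbert space. By the Jensen inequality, replacing $U$ by $\Ex[U|X]$ does not increase the minimized functional. This gives {\it(i)}.

For {\it(ii)}, let $F_j\uparrow F$ be the minimized functionals. For $i<j$ we have $\|J_iX-J_jX\|^2\le2\tau(\min F_j-\min F_i)$, so $J_jX$ has a limit $U$. Lower semicontinuity gives $F_i(U)\le\min F$ for all $i$, hence $U=JX$. To get $C^1$ potentials, replace $V-\frac\lambda2|\cdot|^2$ and $W$ by their Moreau envelopes.

Item {\it(iii)} is the optimality condition. By {\it(i)} and {\it(ii)}, it suffices to prove {\it(iv)} in the setting of {\it(iii)}. At a value $y$ of $Y$ of maximal norm we have $y\cdot(\nabla W*\nu)(y)\ge0$, because $W$ is radial, and $y\cdot\nabla V(y)\ge\lambda|y|^2$. Hence $(1+\lambda\tau)|y|^2\le R|y|$.
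\end{proof}

\subsection{A bound on the absolute force}
The following estimate is the only information on the size of $\nabla W$ that we will have.

\begin{lem}\label{lem:force}
Let $V,W\in C^1$, let $X$ take finitely many values in $\B$, and let $\nu=\Law(JX)$. Then
\[
\int w'(|y-y'|)\dd\nu(y')\le A:=\frac{8(9^d+1)}\tau\qquad\text{for all }y\in\operatorname{supp}\nu .
\]
\end{lem}

\begin{proof}
We may assume that the support has diameter $D>0$. For $y,z,y'$ in the support put $r=|y-y'|$, $r'=|z-y'|$ and
\[
\psi_{y,z}(y'):=\big(\nabla W(y-y')-\nabla W(z-y')\big)\cdot(y-z)\ge\big(w'(r)-w'(r')\big)(r-r')\ge0 .
\]
Lemma~\ref{lem:basic}{\it(iii)} and the monotonicity of $\mathrm{Id}+\tau\nabla V$ give $\int\psi_{y,z}\dd\nu\le2D/\tau$.

If $|y-z|=D$, then $(y-y')\cdot(y-z)\ge r^2/2$ and $(z-y')\cdot(z-y)\ge r'^2/2$. Thus $\psi_{y,z}\ge\frac12(rw'(r)+r'w'(r'))\ge\frac D4w'(D/2)$, and so $w'(D/2)\le8/\tau$.

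Now let $y$ be arbitrary, and let $z$ run through a $D/4$-net of the support with at most $9^d$ points. Each $y'$ has $r'\le D/4$ for some $z$. Therefore $\sum_z\psi_{y,z}(y')\ge\frac D4(w'(r)-w'(D/2))_+$. Integrating in $y'$ completes the proof.
\end{proof}

\section{The particle error for a single threshold}\label{sec:key}

Every $C^1$ potential satisfying (W) is a superposition of the functions $\varphi_s(x)=(|x|-s)_+$. The potential $\varphi_s$ produces a unit force along the edges of a graph, and Lemma~\ref{lem:force} will bound the degrees of this graph. We treat one such graph, using two independent samples.

Fix $b\ge1$ and $s\in(0,2)$. Let $P$ be the Lebesgue measure on $[0,1]$, and let $y:[0,1]\to\B$ be measurable with at most $n^b$ values. Define the set of \emph{edges} and their \emph{directions} by
\[
\Gamma=\{(\omega,\omega'):|y(\omega)-y(\omega')|>s\},\qquad u(\omega,\omega')=\frac{y(\omega)-y(\omega')}{|y(\omega)-y(\omega')|}.
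\]
Put $G_s(y(\omega))=\int\mathbf 1_\Gamma(\omega,\omega')u(\omega,\omega')\dd\omega'$. Let $\omega_1,\dots,\omega_n,\omega_1',\dots,\omega_n'$ be independent with law $P$. Write $P_n,P_n'$ for the two empirical measures, and $y_i=y(\omega_i)$, $y_j'=y(\omega_j')$.

\begin{prop}\label{prop:key}
Suppose that every section of $\Gamma$ has measure at most $\Delta$, where $n^{-b}\le\Delta\le1$. Let $z_i=y_i+\xi_i$ and $z_j'=y_j'+\xi_j'$ be random points of $\B$, which may depend on both samples in any way. Set
\[
\cD=\frac1n\sum_iG_s(y_i)\cdot\xi_i+\frac1n\sum_jG_s(y_j')\cdot\xi_j'-\frac1{n^2}\sum_{i,j}\big(\varphi_s(z_i-z_j')-\varphi_s(y_i-y_j')\big).
\]
There are $C,n_0$, depending only on $d$ and $b$, such that for $n\ge n_0$ and $0<\eta\le1$,
\[
\Ex\cD\le4\Delta\eta\,\Ex\big(\|\xi\|_n^2+\|\xi'\|_n^2\big)+C\Delta\eta^{-1}n^{-\gamma_d}\log^{5/2}n .
\]
\end{prop}

The essential feature is that the error term is proportional to $\Delta$. The usual variance argument gives $1/(\eta n)$ in its place. The gain comes from the pairs that are \emph{not} edges. They exert no force, but many of them are almost at distance $s$, and so they restrict the displacements.

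\begin{proof}
Let $L=C_0\log n$ with $C_0=C_0(b)$ large, and set
\[
p=L\max\{\Delta,1/n\},\qquad m=8p\Delta .
\]

\noindent{\bf Step 1. Grouping the edges by direction.}
The \emph{cells of level $\ell$} are the nonempty traces on $S^{d-1}$ of the half-open dyadic cubes of side $2^{-\ell}$. They have diameter at most $\theta_\ell=\sqrt d\,2^{-\ell}$, and there are at most $C\theta_\ell^{1-d}$ of them. Let $\ell_0$ and $\ell_1$ be the first levels with $\theta_{\ell_0}\le n^{-1/(d+3)}$ and $\theta_{\ell_1}\le1/n$.

For $\ell=\ell_1,\ell_1-1,\dots,\ell_0$ and each cell of level $\ell$, consider the edges not yet used whose direction belongs to that cell. Cut out of them as many disjoint sets of measure exactly $m$ as possible. These sets are the \emph{groups of level $\ell$}. A group \emph{lies in} the cell where it was formed and in all ancestors of that cell. Let $\Gamma_0$ be the set of edges left at the end. There are at most $Cn^{1-\gamma_d}$ cells of level $\ell_0$, so
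\begin{equation}\label{eq:rest}
|\Gamma_0|\le Cmn^{1-\gamma_d}.
\end{equation}

The groups have total measure at most $\Delta$, so there are at most $\Delta/m\le n$ of them. For $\ell<\ell_1$, fewer than $2^d$ groups are formed in each cell. Put $k_{\ell_1}=n$ and $k_\ell=\min\{n,C\theta_\ell^{1-d}\}$ for $\ell<\ell_1$. Then $k_\ell$ bounds the number of groups of level $\ell$, as well as the number of cells of level $\ell$, or of level $\ell+1$, in which some group lies. With $h_\ell:=4\theta_\ell^2/\eta$ we have
\begin{equation}\label{eq:levels}
\sum_{\ell=\ell_0}^{\ell_1}h_\ell\sqrt{k_\ell/n}\le C\eta^{-1}n^{-\gamma_d}\log n .
\end{equation}
Indeed, the term $\ell=\ell_1$ is at most $4/(\eta n^2)$. For $\ell<\ell_1$ and $d\le5$, we have $\theta_\ell^2\sqrt{k_\ell/n}\le C\theta_{\ell_0}^{(5-d)/2}n^{-1/2}\le Cn^{-4/(d+3)}$. For $d>5$, we have $\theta_\ell^2\sqrt{k_\ell/n}\le\theta_\ell^2(k_\ell/n)^{2/(d-1)}\le Cn^{-2/(d-1)}$.

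\medskip
\noindent{\bf Step 2. Rigidity of the groups.}
Let $g,g'$ be groups, possibly equal, that lie in a cell $Q$ of level $\ell$. Let $(x_1,x_1')$ and $(x_2,x_2')$ be the endpoints in $\B$ of an edge of $g$ and of an edge of $g'$. We claim that
\begin{equation}\label{eq:rigid}
s-3\theta_\ell^2\le v\cdot(x_1-x_2')\le s+\theta_\ell^2\qquad\text{for all }v\in Q .
\end{equation}
Every edge with endpoints $(x,x')$ and direction in $Q$ satisfies $v\cdot(x-x')\ge s(1-\theta_\ell^2/2)\ge s-\theta_\ell^2$. The edges with $|x_1-x'|>s$ or $|x-x_2'|>s$ have measure at most $2\Delta^2<m$. Hence some edge of $g$ has neither property, and
\[
v\cdot(x_1-x_2')=v\cdot(x_1-x')+v\cdot(x-x_2')-v\cdot(x-x')\le s+\theta_\ell^2 .
\]
In the same way $v\cdot(x_2-x_1')\le s+\theta_\ell^2$. The lower bound now follows from $x_1-x_2'=(x_1-x_1')+(x_2-x_2')-(x_2-x_1')$. In particular, the edges in a group of level $\ell$ have length at most $s+\theta_\ell^2$.

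\medskip
\noindent{\bf Step 3. A typical event.}
For a group $g$ set
\[
S_g=(P_n\otimes P)(g),\quad S_g'=(P\otimes P_n')(g),\quad \widehat S_g=(P_n\otimes P_n')(g),\quad \rho_g=\max\{|S_g-m|,|S_g'-m|\}.
\]
The first three variables have mean $m$. The variances of $S_g$ and $S_g'$ are at most $\Delta m/n$, and that of $\widehat S_g$ is at most $2\Delta m/n+m/n^2$. If $\Delta<1/n$, we use instead $\Ex|\widehat S_g-m|\le2m=2\sqrt{8L\Delta m/n}$. If there are $k$ groups of level $\ell$, then $km\le\Delta$ and $k\le k_\ell$. Therefore
\begin{equation}\label{eq:fluct}
\Ex\sum_{g\text{ of level }\ell}\big(\rho_g+|\widehat S_g-m|\big)\le Ck\sqrt{L\Delta m/n}\le C\Delta\sqrt{Lk_\ell/n}.
\end{equation}

Let $\mathcal A$ be the event on which
\begin{enumerate}[(a)]
\item every value of $y$ is at distance greater than $s$ from at most $pn$ of the $y_i$, and from at most $pn$ of the $y_j'$;
\item $\rho_g\le m/4$ for every group $g$.
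\end{enumerate}
By the Chernoff bounds, $\mathbb P(\mathcal A^c)\le2n^b2^{-L}+4n\mathrm e^{-L/6}\le\Delta/n$ if $C_0$ is large. Since $\cD\le6$, the event $\mathcal A^c$ contributes at most $6\Delta/n$ to $\Ex\cD$. All pointwise estimates below are made on $\mathcal A$.

\medskip
\noindent{\bf Step 4. The constraint imposed by non-edges.}
Let
\[
\beta_i=\frac1n\sum_{j:(\omega_i,\omega_j')\notin\Gamma}\varphi_s(z_i-z_j'),\qquad\pi_i=\frac{\beta_i}p+\eta|\xi_i|^2,
\]
and define $\beta_j',\pi_j'$ symmetrically. The $\beta_i$ and the $\beta_j'$ have the same average $\beta$. Put $\Pi=\frac1n\sum_i\pi_i+\frac1n\sum_j\pi_j'$. Since $6\Delta\le p$,
\begin{equation}\label{eq:penalty}
3\Delta\Pi-\beta\le3\Delta\eta\big(\|\xi\|_n^2+\|\xi'\|_n^2\big).
\end{equation}
On edges with a sampled first or second coordinate, respectively, define
\[
f(\omega_i,\omega')=u(\omega_i,\omega')\cdot\xi_i-\pi_i,\qquad f'(\omega,\omega_j')=-u(\omega,\omega_j')\cdot\xi_j'-\pi_j' .
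\]
Both functions are bounded by $8n$ in absolute value. For each group choose a quantile $t_g\in[-8n,8n]$ such that
\[
(P_n\otimes P)(g\cap\{f>t_g\})\le m/4\le(P_n\otimes P)(g\cap\{f\ge t_g\}).
\]
Define $t_g'$ in the same way from $f'$ and $P\otimes P_n'$. We claim that, whenever $g$ and $g'$ lie in a common cell of level $\ell$,
\begin{equation}\label{eq:constraint}
f+t'_{g'}\le h_\ell\ \text{ on }g,\qquad f'+t_g\le h_\ell\ \text{ on }g',\qquad t_g+t'_{g'}\le h_\ell .
\end{equation}

Fix $(\omega_i,\omega')\in g$, with direction $v$. Each index $j$ carries at most $\Delta/n$ of the measure $P\otimes P_n'$ on $\Gamma$. So at least $nm/(4\Delta)=2pn$ indices $j$ have an edge $(\omega,\omega_j')\in g'$ at which $f'\ge t'_{g'}$. By (a), at least $pn$ of them satisfy $(\omega_i,\omega_j')\notin\Gamma$. One of these has $\varphi_s(z_i-z_j')\le\beta_i/p$. Let $v'$ be the direction of its edge $(\omega,\omega_j')$. By \eqref{eq:rigid},
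\[
\beta_i/p\ge v\cdot(z_i-z_j')-s\ge-3\theta_\ell^2+v\cdot\xi_i-v'\cdot\xi_j'-\theta_\ell|\xi_j'| .
\]
Hence $f(\omega_i,\omega')+t'_{g'}\le3\theta_\ell^2+\theta_\ell|\xi_j'|-\eta|\xi_j'|^2\le h_\ell$. The second inequality in \eqref{eq:constraint} is symmetric. The third follows because $f\ge t_g$ somewhere on $g$.

We now split $\cD$. If $(\omega_i,\omega_j')$ is an edge, convexity gives $\varphi_s(z_i-z_j')-\varphi_s(y_i-y_j')\ge u\cdot(\xi_i-\xi_j')\ge f+f'$. If the edge belongs to a group of level $\ell$, this difference is also at least $-h_\ell$, by Step~2. The non-edges contribute $-\beta$ to $\cD$. Consequently,
\begin{equation}\label{eq:split}
\cD\le\cD_0+\sum_g\cD_g+\Delta\Pi-\beta .
\end{equation}
Here, for $g$ of level $\ell$,
\[
\cD_g=\int_gf\dd(P_n\otimes P)+\int_gf'\dd(P\otimes P_n')-\int_g\max\{f+f',-h_\ell\}\dd(P_n\otimes P_n'),
\]
and $\cD_0=\langle\varepsilon,\xi\rangle_n-\langle\varepsilon',\xi'\rangle_n$ with
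\[
\varepsilon_i=\int(\mathbf 1_{\Gamma_0}u)(\omega_i,\cdot)\dd(P-P_n'),\qquad\varepsilon_j'=\int(\mathbf 1_{\Gamma_0}u)(\cdot,\omega_j')\dd(P-P_n).
\]
We have $\Ex|\varepsilon_i|^2\le|\Gamma_0|/n$ and $\Ex|\varepsilon_i|\le2|\Gamma_0|$, and likewise for $\varepsilon_j'$. If $\Delta\ge1/n$, use $|\varepsilon_i\cdot\xi_i|\le\Delta\eta|\xi_i|^2+|\varepsilon_i|^2/(4\Delta\eta)$. Otherwise use $|\xi_i|\le2$. In both cases \eqref{eq:rest} gives
\begin{equation}\label{eq:D0}
\Ex|\cD_0|\le\Delta\eta\,\Ex\big(\|\xi\|_n^2+\|\xi'\|_n^2\big)+CL\Delta\eta^{-1}n^{-\gamma_d}.
\end{equation}

\medskip
\noindent{\bf Step 5. One group.}
Fix $g$ of level $\ell$, and drop the subscripts $g$ and $\ell$. Put
\[
a=S-m+\rho,\qquad a'=S'-m+\rho,\qquad\kappa=t+t' .
\]
Then $a,a'\in[0,2\rho]$ and $tS+t'S'=ta+t'a'+\kappa(m-\rho)$. By \eqref{eq:constraint}, $\kappa\le h$, and both $f-t$ and $f'-t'$ are at most $h-\kappa$ on $g$. Call $g$ \emph{tight} if $\kappa\ge-6h$.

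If $g$ is not tight, the choice of the quantiles and (b) yield
\[
\cD_g\le tS+t'S'+\tfrac m2(h-\kappa)+h\widehat S\le ta+t'a'+\tfrac m4(\kappa+6h)+h(\widehat S-m)\le ta+t'a'+h|\widehat S-m| .
\]

If $g$ is tight, let $\chi$ be the projection of $\R$ onto $[-9h,9h]$. Since $f-t$ and $f'-t'$ are at most $7h$, on $g$ we have $f-t\le\chi(f-t)$ and $f'-t'\le\chi(f'-t')$. Moreover,
\[
\chi(f-t)+\chi(f'-t')+\kappa\le\max\{f+f',-h\}.
\]
Indeed, the left-hand side equals $f+f'$ if neither argument is truncated. Otherwise it is at most $-9h+7h+h$.

In both cases we obtain
\begin{equation}\label{eq:group}
\cD_g\le t_ga_g+t_g'a_g'+6h_\ell\big(\rho_g+|\widehat S_g-m|\big)+R_g+R_g' ,
\end{equation}
where $R_g=R_g'=0$ if $g$ is not tight, and otherwise
\[
R_g=\int_g\chi(f-t_g)\dd\big(P_n\otimes(P-P_n')\big),\qquad R_g'=\int_g\chi(f'-t_g')\dd\big((P-P_n)\otimes P_n'\big).
\]

\medskip
\noindent{\bf Step 6. The terms $R_g$ and $R_g'$.}
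Fix a level $\ell$ with $k\ge1$ groups. Let $\boldsymbol r$ consist of a set $I$ of these groups together with numbers $r_g\in[-8n,8n]$, $g\in I$. Define
\[
\Xi(\boldsymbol r)=\frac1n\sum_i\ \sup_{x\in\R^d,\,c\in\R}\bigg|\int\sum_{g\in I}\mathbf 1_g(\omega_i,\cdot)\,\chi\big(u(\omega_i,\cdot)\cdot x-c-r_g\big)\dd(P-P_n')\bigg| .
\]
The sum of the $R_g$ over level $\ell$ is at most $\sup_{\boldsymbol r}\Xi(\boldsymbol r)$. We show that
\begin{equation}\label{eq:dev}
\Ex\Big[\mathbf 1_{\mathcal A}\sup_{\boldsymbol r}\Xi(\boldsymbol r)\Big]\le CL^{3/2}\Delta h_\ell\sqrt{k_\ell/n}+2\Delta/n .
\end{equation}
If $\Delta<1/n$, the left-hand side is at most $18h_\ell km$, and $km\le\sqrt{\Delta km}=\Delta\sqrt{8Lk/n}$.

Let $\Delta\ge1/n$, so that $p=L\Delta$. Condition on a sample $(\omega_i)$ that satisfies its part of (a), and fix $\boldsymbol r$. For each $i$, the integrands are obtained from a vector space of dimension at most $d+1$ by adding a fixed function, composing with the monotone map $\chi$, and multiplying by a fixed indicator. They therefore form a VC-subgraph class whose index is bounded in terms of $d$ \cite[Lemmas~2.6.15 and~2.6.18]{vdVW}. For such a class with envelope $F$, the expected supremum of the empirical deviations is at most $C\|F\|_{L^2(P)}/\sqrt n$ \cite[Theorems~2.6.7 and~2.14.1]{vdVW}. We take $F=9h_\ell\sum_g\mathbf 1_g(\omega_i,\cdot)$, with the sum over level $\ell$. By the Cauchy--Schwarz inequality, the conditional mean of $\Xi(\boldsymbol r)$ is at most $Ch_\ell(\sum_gS_g/n)^{1/2}$.

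By (a), changing one $\omega_j'$ changes $\Xi(\boldsymbol r)$ by at most $18h_\ell p/n$. By the bounded differences inequality \cite[Theorem~6.2]{BLM}, $\Xi(\boldsymbol r)$ is conditionally sub-Gaussian about its mean, with variance factor $Ch_\ell^2p^2/n$. Rounding the $r_g$ to multiples of $\Delta/n$ changes $\Xi$ by at most $2\Delta/n$ and leaves at most $n^{Ck}$ choices of $\boldsymbol r$. The maximal inequality for sub-Gaussian variables bounds the left-hand side of \eqref{eq:dev} by
\[
Ch_\ell\sqrt{km/n}+Ch_\ell p\sqrt{k\log n/n}+2\Delta/n .
\]
This proves \eqref{eq:dev}. The terms $R_g'$ are symmetric.

\medskip
\noindent{\bf Step 7. Matching the imbalances.}
It remains to bound $\sum_g(t_ga_g+t_g'a_g')$. We use the dyadic matching familiar from the study of empirical measures \cite{FG}. Regard $a_g$ as a supply and $a_g'$ as a demand located at $g$. For $\ell=\ell_1,\dots,\ell_0$ and each cell $Q$ of level $\ell$, match as much as possible of the remaining supply and demand of the groups that lie in $Q$. Afterwards the unmatched amount in $Q$ is $|D_Q|$, where
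\[
D_Q=\sum_{g\text{ in }Q}(S_g-S_g').
\]
Let $\Gamma_Q$ be the union of these groups and $m_Q$ its measure. Then $\Ex D_Q^2\le2\Delta m_Q/n$. At each level $\sum_Qm_Q\le\Delta$. Summing over the cells of level $\ell$, or over those of level $\ell+1$, we get
\begin{equation}\label{eq:DQ}
\Ex\sum_Q|D_Q|\le C\Delta\sqrt{k_\ell/n}.
\end{equation}

By \eqref{eq:constraint}, each unit matched at level $\ell$ contributes at most $h_\ell$. The amount matched at this level is at most $2\sum_g\rho_g+\sum_Q|D_Q|$, with $g$ of level $\ell$ and $Q$ of level $\ell+1$. By \eqref{eq:levels}, \eqref{eq:fluct} and \eqref{eq:DQ}, all matched amounts together contribute at most $C\Delta\eta^{-1}n^{-\gamma_d}\log^{3/2}n$ in expectation.

Consider the amount left in a cell $Q$ of level $\ell_0$, say with $D_Q>0$. For each $g'$ in $Q$, the set $g'\cap\{f'\le t'_{g'}\}$ has $P\otimes P_n'$-measure at least $m/2$. On this set $-t'_{g'}\le|\xi_j'|+\pi_j'$. Averaging the last inequality of \eqref{eq:constraint} over $g'$, we get for every $g$ in $Q$
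\[
t_g\le h_{\ell_0}+\frac2{m_Q}\int_{\Gamma_Q}(|\xi'|+\pi')\dd(P\otimes P_n').
\]
By (b), $D_Q\le m_Q/2$ and $(P\otimes P_n')(\Gamma_Q)\le2m_Q$. Also $2D_Q|\xi_j'|/m_Q\le\pi_j'+D_Q^2/(\eta m_Q^2)$. So the amount left in $Q$ contributes at most
\[
h_{\ell_0}|D_Q|+\frac{2D_Q^2}{\eta m_Q}+2\int_{\Gamma_Q}\pi'\dd(P\otimes P_n').
\]
The case $D_Q<0$ is symmetric. We sum over the at most $Cn^{1-\gamma_d}$ cells of level $\ell_0$ with $m_Q>0$. The first two terms give at most $C\Delta\eta^{-1}n^{-\gamma_d}\log n$ in expectation, and the last gives at most $2\Delta\Pi$.

Finally, we insert \eqref{eq:group} into \eqref{eq:split}. The terms containing $\Pi$ and $\beta$ add up to at most $3\Delta\Pi-\beta$, which is controlled by \eqref{eq:penalty}. The others are bounded by \eqref{eq:fluct}, \eqref{eq:D0}, \eqref{eq:dev} and the present step. Summing over the levels with \eqref{eq:levels} completes the proof.
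\end{proof}

\section{Convergence rates in the number of particles}\label{sec:upper}

Set $\epsilon_N=N^{-\gamma_d}\log^{9/2}N$ in the setting of Theorem~\ref{th:upper}, and $\epsilon_N=q^{(d-1)/2}/N$ in that of Theorem~\ref{th:power}. In this section $C$ depends only on $d$.

We will use the standard variance bound. If $Y^1,\dots,Y^N$ are independent with law $\nu$, $G^i=(\nabla W*\nu)(Y^i)$ and $\widehat G^i=\frac1N\sum_j\nabla W(Y^i-Y^j)$, then conditioning on $Y^i$ gives
\begin{equation}\label{eq:szn}
\Ex\|G-\widehat G\|_N^2\le\frac1N\iint|\nabla W(y-y')|^2\dd\nu(y)\dd\nu(y').
\end{equation}

\begin{prop}\label{prop:step}
Let $X^1,\dots,X^N$ be independent with a law $\varrho$ supported in $R\B$, and let $Y^i=T_\varrho(X^i)$. Let $\zeta$ be any random element of $(R\B)^N$, and let $z=\prox_\Psi^\tau(\zeta)$. Then
\[
(1+\lambda\tau)\,\Ex\|z-Y\|_N^2\le\Ex\|\zeta-X\|_N^2+\frac{CR^2\epsilon_N}{\lambda\tau}.
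\]
\end{prop}

\begin{proof}
\noindent{\bf Step 1. Reductions.}
Replacing the potentials by $R^{-2}V(R\,\cdot)$ and $R^{-2}W(R\,\cdot)$, we take $R=1$. By Lemma~\ref{lem:basic}{\it(iv)} all points lie in $\B$, so we may assume that $N$ is large. By Lemma~\ref{lem:basic}{\it(ii)} we may assume that $V,W\in C^1$. For Theorem~\ref{th:power} only $V$ has to be approximated.

We may also assume that $\varrho$ is uniform on $M=N^{d+2}$ points of $\B$, with repetitions allowed. Indeed, move the mass to a $1/N$-net of $\B$ and round the weights to multiples of $1/M$. This changes $\varrho$ by at most $C/N$ in $W_2$. Couple the samples accordingly. By Lemma~\ref{lem:basic}{\it(i)}, both sides of the claimed inequality change by at most $C/N$.

Let $\nu=\Law(Y^1)$ and $\xi=z-Y$. For a potential $\varphi$ with mean force $G_\varphi$ under $\nu$, put
\[
\cD[\varphi]=\langle G_\varphi(Y),\xi\rangle_N-\frac1{2N^2}\sum_{i,j}\big(\varphi(z^i-z^j)-\varphi(Y^i-Y^j)\big).
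\]
Here $G_W=\nabla W*\nu$ and $G_{\varphi_s}=G_s$. We subtract the optimality conditions for $z$ and $Y$, multiply by $\xi$, and use the convexity of $W$ and the $\lambda$-convexity of $V$. This gives $(1+\lambda\tau)\|\xi\|_N^2\le\langle\zeta-X,\xi\rangle_N+\tau\cD[W]$, and hence
\[
(1+2\lambda\tau)\|\xi\|_N^2\le\|\zeta-X\|_N^2+2\tau\cD[W].
\]
It remains to prove
\begin{equation}\label{eq:goal}
2\tau\,\Ex\cD[W]\le\lambda\tau\,\Ex\|\xi\|_N^2+C\epsilon_N/(\lambda\tau).
\end{equation}

\medskip
\noindent{\bf Step 2. General potentials.}
For $K>0$ let $s(K)=\sup\{r:w'(r)\le K\}\in(0,\infty]$. Then $w'(r)>K$ if and only if $r>s(K)$. With $\varphi_\infty=0$ we get
\[
W=\int_0^\infty\varphi_{s(K)}\dd K,\qquad\cD[W]=\int_0^\infty\cD[\varphi_{s(K)}]\dd K .
\]
By Lemma~\ref{lem:force} and the Markov inequality, the sections of the graph with threshold $s(K)$ have measure at most $\Delta_K=\min\{1,A/K\}$. If $K>AM$ or $s(K)\ge2$, the graph is empty and $\cD[\varphi_{s(K)}]\le0$.

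For the remaining $K$ we have $\Delta_K\ge1/M$. Apply Proposition~\ref{prop:key}, with $n=\lfloor N/2\rfloor$ and $b=2d+4$, to each ordered pair of disjoint $n$-element sets of particles. Average over these pairs and multiply by $\frac{N-1}{2N}$. The left-hand side becomes the expectation of $\cD[\varphi_{s(K)}]-\frac1N\langle G_{s(K)}(Y),\xi\rangle_N$, and the subtracted term is at most $2\Delta_K/N$. Thus
\[
\Ex\cD[\varphi_{s(K)}]\le\Delta_K\Big(4\eta\,\Ex\|\xi\|_N^2+C\eta^{-1}N^{-\gamma_d}\log^{5/2}N\Big).
\]
We have $\int_0^{AM}\Delta_K\dd K=A(1+\log M)\le C\tau^{-1}\log N$. The choice $\eta=c\lambda\tau/\log N$, with $c=c(d)$ small, gives \eqref{eq:goal}.

\medskip
\noindent{\bf Step 3. Potentials of degree $q$.}
Let $v$ run through a $q^{-1/2}$-net of $S^{d-1}$ with at most $Cq^{(d-1)/2}$ points. Every $x$ satisfies $v\cdot x\ge(1-\frac1{2q})|x|$ for some $v$. The hypothesis on $w'$ then gives $w'(|x|)\le2w'((v\cdot x)_+)$.

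Let $y_+$ and $y_-$ maximize and minimize $v\cdot y$ on the support of $\nu$. For $y,y'$ in the support,
\[
w'\big((v\cdot(y-y'))_+\big)^2\le w'(|y_+-y'|)\,w'(|y-y_-|).
\]
By Lemma~\ref{lem:force}, $\iint|\nabla W(y-y')|^2\dd\nu\dd\nu\le Cq^{(d-1)/2}A^2$. Convexity gives $\cD[W]\le\langle G-\widehat G,\xi\rangle_N$, so \eqref{eq:goal} follows from \eqref{eq:szn} and the Young inequality.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:upper} and~\ref{th:power}]
Let $R_0=2\sigma\sqrt{\log N}$ and $R_1=C\sqrt{\tau\log N}$ with $C$ large. Replace $X_0^i$ by $0$ when $|X_0^i|>R_0$, and $Z_k^i$ by $0$ when $|Z_k^i|>R_1$. In $L^2$ these variables change by at most $C\sigma/N$ and $C\sqrt\tau/N$.

Run \eqref{eq:alg} and \eqref{eq:mf} with the truncated variables. By Lemma~\ref{lem:basic}{\it(i)}, each chain changes in $L^2$ by at most $C(\sigma+\sqrt\tau/(\lambda\tau))/N$ per particle, uniformly in $k$. The square of this quantity is at most $C\Lambda/N^2$.

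By Lemma~\ref{lem:basic}{\it(iv)}, the truncated chains stay in $R\B$ with $R=R_0+2R_1/(\lambda\tau)$. By exchangeability and Proposition~\ref{prop:step}, their particle error $e_k$ satisfies $e_0=0$ and $(1+\lambda\tau)e_{k+1}\le e_k+CR^2\epsilon_N/(\lambda\tau)$. Hence $e_k\le CR^2\epsilon_N/(\lambda\tau)^2\le C\Lambda\epsilon_N\log N$.
\end{proof}

\section{Sharpness of the rates}\label{sec:lower}

In this section $V=\frac\lambda2|\cdot|^2$, constants depend on $d,\lambda,\tau$, and $N$ is large. The two bounds have different causes. In the first, an antipodal pair of clusters with unequal numbers of particles slides along its axis. In the second, a particle with no antipodal partner forces a tangential rearrangement.

\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
Let $\delta=\max\{N^{-1/(d+3)},(160\,q^{-1}\log N)^{1/2}\}\le1$. Choose unit vectors $v_1,\dots,v_M$, with $c\delta^{1-d}\le M\le\delta^{1-d}$, such that the $2M$ points $\pm v_a$ are $\delta$-separated. Note that $M/N\le\delta^4$. It suffices to prove $\cE_N(1)\ge cM/N$.

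Define $r\in[1,2]$ by $r^{q-1}=2M$, and let $\nu$ be uniform on the points $\pm\frac r2v_a$. Two such points that are not antipodal are at distance at most $r(1-\delta^2/8)$. Moreover,
\begin{equation}\label{eq:small}
W(x)\le|\nabla W(x)|\le2M\mathrm e^{-(q-1)\delta^2/16}\le N^{-3}\qquad\text{if }|x|\le r(1-\delta^2/16).
\end{equation}
Thus $(\nabla W*\nu)(\pm\frac r2v_a)$ is within $N^{-3}$ of $\pm v_a$.

Let $Y^i$ be independent with law $\nu$, let $G^i=(\nabla W*\nu)(Y^i)$, and set $X_0^i=(1+\lambda\tau)Y^i+\tau G^i$. Let $\mu_0$ be the law of $X_0^i$. It has the required support, and $T_{\mu_0}(X_0^i)=Y^i$ by Lemma~\ref{lem:basic}{\it(iii)}. Therefore $\cE_N(1)=\Ex\|\xi^*\|_N^2$, where $\xi^*=\prox_\Psi^\tau(\boldsymbol X_0)-Y$ minimizes
\[
F(\xi)=\frac{1+\lambda\tau}{2\tau}\|\xi\|_N^2-\langle G,\xi\rangle_N+\frac1{2N^2}\sum_{i,j}\big(W(Y^i+\xi^i-Y^j-\xi^j)-W(Y^i-Y^j)\big).
\]

Let $D_a$ be the number of $Y^i$ at $\frac r2v_a$ minus the number at $-\frac r2v_a$. We have $\Ex D_a^2=N/M$ and $\Ex D_a^4\le4(N/M)^2$. The H\"older inequality gives $\Ex|D_a|\ge\frac12\sqrt{N/M}$.

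Let $t=\min\{\frac\tau4,\frac1{32}\}\sqrt{M/N}\le\delta^2/32$. We test $F$ with $\xi^i=t\operatorname{sgn}(D_a)v_a$ for $Y^i=\pm\frac r2v_a$. Distances within each antipodal pair of clusters do not change, and all other distances stay in the range of \eqref{eq:small}. Hence
\[
-\Ex F(\xi^*)\ge\frac t2\sqrt{\frac MN}-\frac{t^2}\tau-2N^{-3}\ge c\,\frac MN .
\]
On the other hand, convexity gives $-F(\xi^*)\le\|G-\widehat G\|_N\|\xi^*\|_N$, and \eqref{eq:szn} gives $\Ex\|G-\widehat G\|_N^2\le3M/N$. By the Cauchy--Schwarz inequality, $\Ex\|\xi^*\|_N^2\ge cM/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(ii)]
\noindent{\bf Step 1. The two projections.}
For $W=W^{(\infty)}$, the step $J$ divides by $1+\lambda\tau$ and then projects onto the random variables whose range has diameter at most $1$. If $\varrho$ is rotation invariant, uniqueness shows that $T_\varrho$ is odd, so it takes values in $\frac12\B$. It follows that $T_\varrho(x)$ is the projection of $x/(1+\lambda\tau)$ onto $\frac12\B$. In particular, all $\varrho_k$ are rotation invariant.

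Fix $k\ge1$ and put
\[
x_i=\frac{Y_k^i}{1+\lambda\tau},\qquad y_i=T_{\varrho_k}(Y_k^i),\qquad\zeta_i=\frac{X_k^i}{1+\lambda\tau},\qquad z=\prox_\Psi^\tau(\boldsymbol X_k).
\]
The errors $\varepsilon_i=|\zeta_i-x_i|+|z_i-y_i|$ satisfy $\Ex\varepsilon_i^2\le2\cE_N(k)+2\cE_N(k+1)$. The directions $u_i=x_i/|x_i|$ are independent, uniform, and independent of the radii. Call $i$ \emph{outer} if $|x_i|\ge1$. This has probability at least $\mathbb P(|Z_k^i|\ge3)>0$.

Let $\delta=N^{-1/(d-1)}$ and $\alpha=\delta/30$. Call $v\in S^{d-1}$ \emph{good} if
\begin{enumerate}[(a)]
\item no $u_j$ is within $50\delta$ of $-v$;
\item every unit vector within $\delta$ of $v$ is within $\alpha$ of $u_i$ for some outer $i$.
\end{enumerate}
Condition (b) holds once each of a bounded number of suitable disjoint caps of radius $\alpha/4$ contains an outer direction. These caps and the cap in (a) have probabilities of order $1/N$. By the multinomial formula, each $v$ is good with probability at least $c>0$, uniformly in $k$ and $\mu_0$.

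\medskip
\noindent{\bf Step 2. A good direction forces an error.}
Let $v$ be good. We claim that some index $j$ has $\varepsilon_j\ge\alpha$ and satisfies $|u_j-v|\le2\delta$ or $|z_j+\frac v2|\le11\delta$.

Suppose that $\varepsilon_i<\alpha$ whenever $|u_i-v|\le2\delta$. For outer indices of this kind, $y_i=u_i/2$ and $x_i-y_i=(|x_i|-\frac12)u_i$. Hence the unit vectors $e_i=(\zeta_i-z_i)/|\zeta_i-z_i|$ are defined, and
\[
|z_i-u_i/2|\le\alpha,\qquad|e_i-u_i|\le4\alpha .
\]
Moving $z_i$ towards another particle preserves the diameter constraint. By minimality, $e_i\cdot(z_l-z_i)\le0$ for all $l$.

Take an outer $i$ with $|u_i-v|\le\alpha$. There is $j$ such that $e:=z_i-z_j$ satisfies $|e|=1$ and $e\cdot e_i\ge0$, since otherwise $z_i$ could be moved towards $\zeta_i$. As $|z_l-z_j|\le1$, we have $e\cdot(z_l-z_i)\le0$ for all $l$.

Choose a unit vector $v^\perp$ orthogonal to $v$, with $e\in\operatorname{span}\{v,v^\perp\}$ and $e\cdot v^\perp\ge0$. Since $e\cdot v\ge-5\alpha$, we have $e\cdot v^\perp\ge\frac12|e-v|$. By (b), there is an outer $l$ with $u_l$ within $\alpha$ of $v\cos\delta+v^\perp\sin\delta$. Then $|e_l-v|\le2\delta$, and
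\[
\tfrac2\delta(z_l-z_i)=v^\perp+\vartheta,\qquad|\vartheta|\le\tfrac15+2\delta\le\tfrac14 .
\]
Adding the inequalities $e\cdot(z_l-z_i)\le0$ and $e_l\cdot(z_i-z_l)\le0$, we get
\[
0\ge(e-e_l)\cdot(v^\perp+\vartheta)\ge\tfrac14|e-v|-\tfrac52\delta .
\]
So $|e-v|\le10\delta$ and $|z_j+\frac v2|\le11\delta$. But $y_j$ is a positive multiple of $u_j$, so (a) gives $|y_j+\frac v2|\ge\frac14|u_j+v|\ge12\delta$. Hence $\varepsilon_j\ge\delta$, and the claim follows.

\medskip
\noindent{\bf Step 3. Conclusion.}
Take a $50\delta$-separated set of at least $cN$ directions $v$. Each index $j$ arises in Step~2 from at most two of them. Thus $\Ex\sum_j\varepsilon_j^2\ge cN\delta^2$, which is the assertion for $W^{(\infty)}$.

The potentials $(|x|^q-1)_+/q$ increase to $W^{(\infty)}$. They differ from $W^{(q)}$ by at most $1/q$, and by strong convexity this moves $JX$ by at most $2\sqrt{\tau/q}$. By Lemma~\ref{lem:basic}{\it(i)--(ii)}, dominated convergence and induction on $k$, both chains for $W^{(q)}$ converge in $L^2$ to those for $W^{(\infty)}$. This gives the last assertion, with $c$ halved.
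\end{proof}

\section{Approximation of the granular medium equation}\label{sec:pde}

By Theorem~\ref{th:upper}, Theorem~\ref{th:pde} reduces to the estimate $W_2^2(\varrho_k,\mu_{k\tau})\le C\sqrt{\tau\log(1/\tau)}$. Rates of this type are known for convex constraints without interaction \cite{Pet,Leh}. As in those works, we rely on an $L^1$ bound on the drift of the kind used by C\'epa \cite{Cep}.

\begin{proof}[Proof of Theorem~\ref{th:pde}]
Let $Y_k$ be one copy of \eqref{eq:mf}, and let $P_k=JY_k$. Let
\[
\mathrm dU_t=-H_t\dd t+\sqrt2\dd B_t,\qquad H_t=(\nabla V+\nabla W*\mu_t)(U_t),\qquad U_0=Y_0 .
\]

\noindent{\bf Step 1. A priori bounds.}
By $\lambda$-convexity, $\|U_t\|$ and $\|P_k\|$ are bounded by $C$. The variable $H_t$ is a subgradient of $\Phi$ at $U_t$. Hence, for $t<t'$ and $P$ measurable at time $t$, the It\^o formula gives
\begin{equation}\label{eq:ito}
\|U_{t'}-P\|^2\le\|U_t-P\|^2+2\int_t^{t'}\big(d+\Phi(P)-\Phi(U_r)\big)\dd r .
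\end{equation}
The flow does not expand $W_2$, so $W_2^2(\mu_t,\mu_{t+h})\le\|U_h-U_0\|^2\le Ch$. We test the subgradient inequality with $H_r/|H_r|$, whose energy is at most $2E_0$, and use $\frac{\mathrm d}{\mathrm dr}\|U_r\|^2=2d-2\Ex H_r\cdot U_r$. This yields
\begin{equation}\label{eq:L1}
\int_t^{t+h}\big(\Ex|H_r|+\Phi(U_r)\big)\dd r\le Ch+\tfrac12\big(\|U_t\|^2-\|U_{t+h}\|^2\big)\le C(h+\sqrt h).
\end{equation}

By \eqref{eq:evi}, $\|P_0-Y_0\|^2\le2\tau E_0$ and $\Phi(P_0)\le E_0$. Lemma~\ref{lem:basic}{\it(i)} then gives $W_2(\Law P_k,\Law P_{k+1})\le\|Y_1-Y_0\|\le C\sqrt\tau$. Taking $U=0$ in \eqref{eq:evi}, we get
\begin{equation}\label{eq:energy}
2\tau\Phi(P_{k+1})\le\|P_k\|^2+2d\tau-\|P_{k+1}\|^2\le C\sqrt\tau .
\end{equation}

\medskip
\noindent{\bf Step 2. Coupling on a shifted grid.}
For $\theta\in[0,\tau]$ let $t_k=\theta+k\tau$, $Z_{k+1}=\sqrt2(B_{t_{k+1}}-B_{t_k})$ and $I_k=\int_{t_k}^{t_{k+1}}H_t\dd t$. The law of $P_k$ does not depend on $\theta$. Since $U_{t_{k+1}}=U_{t_k}+Z_{k+1}-I_k$,
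\[
\|Y_{k+1}-U_{t_{k+1}}\|^2=\|P_k-U_{t_{k+1}}\|^2-2d\tau+2\Ex Z_{k+1}\cdot I_k .
\]
Combining this with \eqref{eq:evi} and \eqref{eq:ito}, we obtain
\begin{align*}
(1+\lambda\tau)\|P_{k+1}-U_{t_{k+1}}\|^2\le{}&\|P_k-U_{t_k}\|^2+2\Ex|Z_{k+1}||I_k|+2\tau\big(\Phi(P_k)-\Phi(P_{k+1})\big)\\
&+2\int_{t_k}^{t_{k+1}}\big(\Phi(U_{t_{k+1}})-\Phi(U_t)\big)\dd t .
\end{align*}
Let $a_k$ and $c_k$ be the averages over $\theta$ of $\|P_k-U_{t_k}\|^2$ and $2\Ex|Z_{k+1}||I_k|$. Set
\[
b_k=2\tau\Phi(P_k)-2\int_{k\tau}^{(k+1)\tau}(t/\tau-k)\Phi(U_t)\dd t .
\]
The averaged inequality is $(1+\lambda\tau)a_{k+1}+b_{k+1}\le a_k+b_k+c_k$. By \eqref{eq:L1} and \eqref{eq:energy}, $|b_k|\le C\sqrt\tau$. Hence
\begin{equation}\label{eq:rec}
(1+\lambda\tau)(a_{k+1}+b_{k+1})\le a_k+b_k+c_k+C\tau^{3/2}.
\end{equation}

We have $\|I_k\|=\|U_{t_k}-U_{t_{k+1}}+Z_{k+1}\|\le C$. The Gaussian tail bound therefore gives
\[
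\Ex|Z_{k+1}||I_k|\le C\sqrt{\tau\log(1/\tau)}\,\Ex|I_k|+C\tau^2 .
\]
By \eqref{eq:L1}, any $\lceil1/(\lambda\tau)\rceil$ consecutive $c_k$ sum to at most $C\sqrt{\tau\log(1/\tau)}$. Over such a block, \eqref{eq:rec} contracts by a factor of at least $2$. As $a_0\le C\tau$, iteration gives $a_k\le C\sqrt{\tau\log(1/\tau)}$ for all $k$. Finally, $W_2^2(\varrho_{k+1},\mu_{(k+1)\tau})\le C(a_k+\tau)$.
\end{proof}

\section{Comments and open problems}\label{sec:open}

\begin{enumerate}[{\it (i)}]
\item The exponent $\gamma_d$ is sharp for a fixed time step. We do not know the corresponding exponent for the particle system in continuous time, and it need not be the same.
\item Theorem~\ref{th:lower} concerns the synchronous coupling. The distance $W_2^2(\Law(X_k^1),\varrho_k)$ is at most $\cE_N(k)$, but it may be smaller, as happens for regular interactions in continuous time \cite{LL}.
\item Radial symmetry is used in Lemma~\ref{lem:basic}{\it(iv)}, in Lemma~\ref{lem:force}, and in the decomposition into thresholds. The rate for general even convex $W$ remains open. So do the exact powers of $\log N$ and $\tau$ in Theorem~\ref{th:upper}.
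\end{enumerate}

\begin{thebibliography}{99}
\bibitem{BCEM} M.~Benko, I.~Chlebicka, J.~Endal, B.~Miasojedow, Convergence rates of particle approximation of forward-backward splitting algorithm for granular medium equations, arXiv:2405.18034.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.
\bibitem{CDP} J.~A.~Carrillo, M.~G.~Delgadino, G.~A.~Pavliotis, A $\lambda$-convexity based proof for the propagation of chaos for weakly interacting stochastic particles, \emph{J. Funct. Anal.} 279 (2020).
\bibitem{CGM} P.~Cattiaux, A.~Guillin, F.~Malrieu, Probabilistic approach for granular media equations in the non-uniformly convex case, \emph{Probab. Theory Related Fields} 140 (2008).
\bibitem{CSS} G.~Cavagnari, G.~Savar\'e, G.~E.~Sodini, A Lagrangian approach to totally dissipative evolutions in Wasserstein spaces, arXiv:2305.05211.
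\bibitem{Cep} E.~C\'epa, Probl\`eme de Skorohod multivoque, \emph{Ann. Probab.} 26 (1998).
\bibitem{CdR} X.~Chen, G.~dos Reis, Euler simulation of interacting particle systems and McKean--Vlasov SDEs with fully superlinear growth drifts in space and interaction, arXiv:2208.12772.
\bibitem{DGW} Y.~Deng, W.~Gangbo, L.~Wang, Convergence of implicit particle methods for Wasserstein gradient flows, arXiv:2611.32784.
\bibitem{FG} N.~Fournier, A.~Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, \emph{Probab. Theory Related Fields} 162 (2015).
\bibitem{Gun} A.~Guntuboyina, Optimal rates of convergence for convex set estimation from support functions, \emph{Ann. Statist.} 40 (2012).
\bibitem{KRG} G.~Kur, A.~Rakhlin, A.~Guntuboyina, On suboptimality of least squares with application to estimation of convex bodies, arXiv:2006.04046.
\bibitem{LL} D.~Lacker, L.~Le Flem, Sharp uniform-in-time propagation of chaos, \emph{Probab. Theory Related Fields} 187 (2023).
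\bibitem{Leh} J.~Lehec, The Langevin Monte Carlo algorithm in the non-smooth log-concave case, \emph{Ann. Appl. Probab.} 33 (2023).
\bibitem{LHG} T.~Liu, Y.~Hu, S.~Gan, Long time strong convergence analysis of one-step methods for McKean--Vlasov SDEs with superlinear growth coefficients, arXiv:2509.09274.
\bibitem{Mal} F.~Malrieu, Logarithmic Sobolev inequalities for some nonlinear PDE's, \emph{Stochastic Process. Appl.} 95 (2001).
\bibitem{Mal2} F.~Malrieu, Convergence to equilibrium for granular media equations and their Euler schemes, \emph{Ann. Appl. Probab.} 13 (2003).
\bibitem{Mia} M.~Miannay, Entropic propagation and generation of chaos for McKean--Vlasov diffusions with polynomial growth, arXiv:2608.06389.
\bibitem{Pet} R.~Pettersson, Projection scheme for stochastic differential equations with convex constraints, \emph{Stochastic Process. Appl.} 88 (2000).
\bibitem{Szn} A.-S.~Sznitman, Topics in propagation of chaos, in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, Springer, 1991.
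\bibitem{vdVW} A.~W.~van der Vaart, J.~A.~Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\end{thebibliography}

\end{document}
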